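\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\ehg}{\widehat{\mathcal E}_{\gamma_n}}
\newcommand{\ehag}{\widehat{\mathcal E}_{j,\gamma_n}}
\newcommand{\St}{\widehat S^{\tau}_{jj'}}
\newcommand{\Sign}{\operatorname{sign}}

\title{Sure Screening for Transelliptical Graphical Models\\ by Counting Disjoint Pairs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Xie, Shi and Song that thresholding the sine-transformed Kendall's tau matrix retains every edge of a transelliptical graphical model with high probability. The existing proof rests on the arcsine formula for elliptical distributions and on Hoeffding's inequality for U-statistics. Ours quotes neither. It measures two arcs on a circle, and then applies Markov's inequality to the number of lists of disjoint discordant pairs of observations, a device borrowed from probabilistic combinatorics. No moment generating function is needed. We obtain the whole theorem, including its converse, together with the accompanying results on connected components and neighborhood size.

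\noindent{\small\textit{some key words:} Discordant Pairs; High Dimensionality; Kendall's tau; Markov's Inequality; Undirected Graph}
\end{abstract}

\section{Introduction}\label{intro}

Let $X=(X_1,\ldots,X_p)^T$ be a random vector that becomes elliptically distributed, with correlation parameter $\Sigma$, once each coordinate has been transformed monotonically. Its transelliptical graphical model \citep{liu12b} has nodes $1,\ldots,p$, and its edge set $\mathcal E$ records the nonzero off-diagonal entries of $\Sigma^{-1}$. A screening method uses $n$ observations, where $n$ may be far smaller than $p$, to produce a set of candidate edges. The method has the \emph{sure screening property} if this set is very likely to contain $\mathcal E$.

For Gaussian data, \citet{luo14} screened edges by thresholding sample correlations, a procedure known as GRASS. \citet{xie22} substituted a correlation estimator built from Kendall's tau. Their main result, Theorem~1 of that paper, is the sure screening property for transelliptical data. Its proof follows the analysis of the estimator by \citet{liu12a,liu12b}, which \citet[Section~2]{wz16} describe as the typical one. The mean of Kendall's tau is taken from the arcsine formula for elliptical distributions \citep{lms03}, and its deviations are bounded by the inequality of \citet{hoef63} for U-statistics.

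However, that proof is short only because these two results are quoted, and the second carries most of the work. We show that a count can take its place. Kendall's tau depends only on the fraction of pairs of observations that are discordant. If this fraction is too large, then there are very many ways to list $k$ disjoint discordant pairs. But disjoint pairs are independent, so the expected number of such lists is much smaller. This leads to a proof that fits on about a page with nothing quoted.

The ideas we use have a history. Counting only those tuples whose members are independent goes back to \citet{et90}, \citet[Lemma~2.46]{jlr00} and \citet{jr04}. The closest argument is the proof of Theorem~9 in \citet{warnke17}, and our Lemma~\ref{count} is a pared-down special case of it. \citet{ik10} and \citet{ll14} gave related counting proofs of Chernoff's bound. The formula in our Lemma~\ref{angle} is due to \citet{sheppard99} and \citet{greiner09} in the Gaussian case, and we derive it by the random hyperplane argument familiar from \citet{gw95}. Our contribution is to assemble these ideas into an elementary proof of the screening theorem. We claim no new inequality.

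Section~\ref{prelim} describes the model and expresses the estimator through discordant pairs. Section~\ref{tgrass} states the results and compares the two proofs, and Section~\ref{discussion} comments on scope. All proofs are collected in the Appendix.

\section{Preliminaries}\label{prelim}

Throughout, $n,p\ge2$, and $\Sigma=(\rho_{jj'})$ is a positive definite $p\times p$ matrix with unit diagonal. We write $\Sigma=AA^T$ with $A$ invertible.

\begin{definition}\label{te}
We write $X\sim\mathrm{TE}_p(\Sigma,r;f_1,\ldots,f_p)$, and call $X$ transelliptical, if $f_1,\ldots,f_p$ are monotone functions and the latent vector $Z=(f_1(X_1),\ldots,f_p(X_p))^T$ is distributed as $rAU$. Here $U$ is uniform on the unit sphere of $\mathbb R^p$, and $r$ is an almost surely positive random variable independent of $U$.
\end{definition}

Take $n$ independent draws from this distribution. Let $X_{ij}$ be the $j$th coordinate of the $i$th draw, let $Z_{ij}=f_j(X_{ij})$, and let $M=n(n-1)/2$ be the number of pairs of draws.

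\begin{definition}\label{kendall}
For $j\ne j'$, the sample Kendall's tau and the associated correlation estimator are
\[
\widehat\tau_{jj'}=\frac1M\sum_{i<i'}\Sign\{(X_{ij}-X_{i'j})(X_{ij'}-X_{i'j'})\},
\qquad
\St=\sin\Big(\frac\pi2\widehat\tau_{jj'}\Big).
\]
\end{definition}

\begin{definition}\label{disc}
Fix $j\ne j'$. A pair $\{i,i'\}$ is discordant if $(Z_{ij}-Z_{i'j})(Z_{ij'}-Z_{i'j'})<0$. We denote by $q$ the probability that a given pair is discordant, and by $\widehat q$ the fraction of the $M$ pairs that are discordant.
\end{definition}

The parameter and its estimator are then the cosines of two angles.

\begin{lemma}\label{angle}
We have $\rho_{jj'}=\cos(\pi q)$, and $|\St|=|\cos(\pi\widehat q)|$ almost surely.
\end{lemma}

\begin{remark}
The absolute values allow some $f_j$ to increase while others decrease. \citet{xie22} also assume that $r$ has a density and a finite second moment. Neither condition is used here.
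\end{remark}

\section{Transelliptical Graphical Sure Screening}\label{tgrass}

\subsection{The Screening Approach}

The edge set and the neighborhood of node $j$ are
\[
\mathcal E=\{(j,j'):j<j',\ (\Sigma^{-1})_{jj'}\ne0\},
\qquad
\mathcal E_j=\{j'\ne j:(\Sigma^{-1})_{jj'}\ne0\}.
\]
Given a threshold $\gamma_n>0$, the transelliptical GRASS procedure of \citet{xie22} returns
\[
\ehg=\{(j,j'):j<j',\ |\St|>\gamma_n\},
\qquad
\ehag=\{j'\ne j:|\St|>\gamma_n\}.
\]

\subsection{Theoretical Properties}

Fix constants $C_1,C_3>0$, $\kappa\in(0,1/2)$ and $\xi\in(0,1-2\kappa)$. In all that follows,
\begin{equation}\label{regime}
\log p\le C_3n^{\xi},\qquad \gamma_n=\tfrac23C_1n^{-\kappa}.
\end{equation}
The three results below are those of \citet{xie22}, and we keep their numbering.

\begin{assumption}\label{min_rho}
Every $(j,j')\in\mathcal E$ satisfies $|\rho_{jj'}|\ge C_1n^{-\kappa}$.
\end{assumption}

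\begin{theorem}\label{main}
There are constants $C_4,C_5>0$, depending only on $C_1,C_3,\kappa$ and $\xi$, such that under Assumption~\ref{min_rho},
\[
\Pr\big(\mathcal E\subseteq\ehg\ \text{ and }\ \mathcal E_j\subseteq\ehag\text{ for all }j\big)
\ge1-C_4\exp(-C_5n^{1-2\kappa}).
\]
If instead some $(j,j')\in\mathcal E$ has $|\rho_{jj'}|<C_1n^{-\kappa}/3$, then with $C_6=2$ and $C_7=2C_5$,
\[
\Pr\big(\mathcal E\not\subseteq\ehg\big)\ge1-C_6\exp(-C_7n^{1-2\kappa}).
\]
\end{theorem}

The event on which we prove that no edge is lost also restricts the extra edges that can be selected. First, none of them joins two components.

\begin{corollary}\label{components}
Under Assumption~\ref{min_rho}, the graphs with edge sets $\ehg$ and $\mathcal E$ have the same connected components with probability at least $1-C_4\exp(-C_5n^{1-2\kappa})$.
\end{corollary}

Second, few of them meet any one node, provided that the spectrum of $\Sigma$ is controlled.

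\begin{assumption}\label{max_eigen}
The largest eigenvalue $\Lambda_{\max}(\Sigma)$ is at most $C_2n^\alpha$, for constants $C_2>0$ and $\alpha\ge0$.
\end{assumption}

\begin{theorem}\label{size}
Under Assumption~\ref{max_eigen}, we have $\max_j|\ehag|\le9C_2C_1^{-2}n^{2\kappa+\alpha}$ with probability at least $1-C_4\exp(-C_5n^{1-2\kappa})$.
\end{theorem}

\subsection{A Second Look at the Standard Proof}\label{second}

Both proofs of Theorem~\ref{main} identify a mean, bound the deviations from it, and end with the same Lipschitz estimate and union bound. They differ in the first two steps.

The main saving is in the deviation bound. Written out, the argument of \citet{hoef63} has four stages:
\begin{enumerate}
\item represent the U-statistic as an average, over all $n!$ orderings of the sample, of means of $\lfloor n/2\rfloor$ independent terms;
\item move the exponential function through this average by Jensen's inequality;
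\item bound the moment generating function of one term by Hoeffding's lemma, which needs its own convexity argument and second-order expansion;
\item apply Markov's inequality and optimize over the exponential parameter.
\end{enumerate}
One could use the bounded differences inequality \citep{mcd89} instead. This exchanges the first two stages for a martingale and keeps the last two. Of all this, the proof of Lemma~\ref{count} retains only Markov's inequality and the independence of disjoint pairs. Its one analytic ingredient is $1-x\le e^{-x}$.

There is a smaller saving in the mean. \citet{lms03} show that a difference of two independent copies is again elliptical, and then compute a bivariate quadrant probability. After multiplying by $A^{-1}$, one needs to know only that the difference is rotation invariant, which is immediate. No closure property of the elliptical family is then required.

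The cost is numerical. Lemma~\ref{count} has exponent $nt^2/16$, where Hoeffding's inequality gives $2\lfloor n/2\rfloor t^2$. This affects only the values of the constants, which the theorem of \citet{xie22} leaves unspecified. The threshold, the two signal levels, the range of $\xi$ and the rate $n^{1-2\kappa}$ are unchanged.

\section{Discussion}\label{discussion}

Sure screening for transelliptical data comes down to two facts. A pair of observations is discordant with probability $\arccos(\rho_{jj'})/\pi$, and any one pair overlaps at most a fraction $4/n$ of all pairs. Ellipticity enters only through the first. \citet{xie22} also study a data-dependent threshold designed to control the false positive rate (their Theorem~3). That is a separate question about normal approximation, and we have not addressed it.

\appendix
\section{Appendix}

\subsection{Proof of Theorem~\ref{main}}

Fix $j\ne j'$, and let $q$ and $\widehat q$ be as in Definition~\ref{disc}.

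\begin{proof}[Proof of Lemma~\ref{angle}]
Let $a^T$ and $b^T$ be rows $j$ and $j'$ of $A$. They are unit vectors, at an angle $\theta\in(0,\pi)$ with $\cos\theta=\rho_{jj'}$. Since $r>0$ and $p\ge2$, the variables $ra^TU$ and $rb^TU$ have no atoms. So almost surely there are no ties among the latent values in coordinate $j$ or in coordinate $j'$.

For a given pair of draws, the two latent differences are jointly distributed as $(a^TW,b^TW)$, where $W$ is the difference of two independent copies of $rU$. Rotating both copies shows that the law of $W$ is rotation invariant. The projection of $W$ on the plane spanned by $a$ and $b$, which is nonzero as there are no ties, therefore has a uniformly distributed direction. The directions with $a^TW>0$ form a half-circle, and those with $b^TW>0$ form the same half-circle turned through $\theta$. The signs thus differ on two arcs of length $\theta$ each. Hence $q=\theta/\pi$, that is, $\rho_{jj'}=\cos(\pi q)$.

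In the absence of latent ties, each of $f_j$ and $f_{j'}$ either preserves or reverses the order of the sample. Thus $\widehat\tau_{jj'}=\pm(1-2\widehat q)$, and $\St=\pm\cos(\pi\widehat q)$.
\end{proof}

\begin{lemma}\label{count}
For every $t>0$, we have $\Pr(|\widehat q-q|\ge t)\le2\exp(-nt^2/16)$.
\end{lemma}

\begin{proof}
We first bound $\Pr(\widehat q\ge q+t)$, and may assume that $q+t\le1$. Put $k=\lceil nt/8\rceil$, and let $N$ be the number of ordered lists of $k$ mutually disjoint discordant pairs. There are at most $M^k$ lists of $k$ disjoint pairs, and disjoint pairs are discordant independently. So
\[
\mathbb E(N)\le(qM)^k.
\]
Now suppose that $\widehat q\ge q+t$, and build a list one pair at a time. A pair intersects at most $2(n-1)=4M/n$ pairs, itself included. At each step the earlier choices therefore rule out at most $4(k-1)M/n\le tM/2$ pairs, and at least $(q+t/2)M$ discordant pairs remain available. So
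\[
N\ge\{(q+t/2)M\}^k.
\]
By Markov's inequality, and since $q+t/2\le1$,
\[
\Pr(\widehat q\ge q+t)\le\Big(\frac{q}{q+t/2}\Big)^k\le(1-t/2)^k\le\exp(-nt^2/16).
\]
The same count for the pairs that are not discordant, with $1-q$ and $1-\widehat q$ in place of $q$ and $\widehat q$, bounds $\Pr(\widehat q\le q-t)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Put $\delta=C_1n^{-\kappa}/3$, so that $\gamma_n=2\delta$, and put $C_5=C_1^2/(288\pi^2)$. Let $\Gamma_{jj'}$ be the event $\big||\St|-|\rho_{jj'}|\big|<\delta$. The cosine is $1$-Lipschitz, so Lemmas~\ref{angle} and~\ref{count} give
\begin{equation}\label{one}
\Pr(\Gamma_{jj'}^c)\le\Pr(|\widehat q-q|\ge\delta/\pi)\le2\exp(-2C_5n^{1-2\kappa}).
\end{equation}
Let $\Gamma=\bigcap_{j<j'}\Gamma_{jj'}$. Summing \eqref{one} over fewer than $p^2/2$ pairs of nodes and using \eqref{regime},
\begin{equation}\label{all}
\Pr(\Gamma^c)\le\exp(2C_3n^\xi-2C_5n^{1-2\kappa})\le C_4\exp(-C_5n^{1-2\kappa}),
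\end{equation}
where $C_4=\sup_{x\ge1}\exp(2C_3x^\xi-C_5x^{1-2\kappa})$ is finite because $\xi<1-2\kappa$.

Under Assumption~\ref{min_rho}, every edge has $|\rho_{jj'}|\ge3\delta$, and hence $|\St|>2\delta$ on $\Gamma$. So all the stated inclusions hold on $\Gamma$, and \eqref{all} gives the first claim. If instead some edge has $|\rho_{jj'}|<\delta$, then $|\St|<2\delta$ on $\Gamma_{jj'}$ and that edge is discarded. Thus \eqref{one} gives the second claim.
\end{proof}

\subsection{Proof of Corollary~\ref{components}}

This deduction and the next follow \citet{xie22}. The matrix $\Sigma^{-1}$ is block diagonal with respect to the components of $\mathcal E$, and hence so is $\Sigma$. On $\Gamma$, nodes in different components therefore have $|\St|<\delta$ and are not joined in $\ehg$. Also $\mathcal E\subseteq\ehg$ on $\Gamma$, so each component stays connected. Now apply \eqref{all}. \qed

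\subsection{Proof of Theorem~\ref{size}}

On $\Gamma$, every $j'\in\ehag$ has $|\rho_{jj'}|>\delta$. Hence, for every $j$,
\[
\delta^2|\ehag|\le\sum_{j'=1}^p\rho_{jj'}^2=(\Sigma^2)_{jj}\le\Lambda_{\max}(\Sigma)\,\rho_{jj}\le C_2n^\alpha .
\]
The claim follows from \eqref{all}, whose proof did not use Assumption~\ref{min_rho}. \qed

\end{document}
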